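# Tuning and accelerating active set ISTA: sharp rates in the numbers of inner iterations and added coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The AS-ISTA algorithm of Kowalski, Weiss, Gramfort and Anthoine solves Lasso-type problems by repeatedly adding $K$ violating coordinates to the current support and running $J$ steps of ISTA or FISTA on the resulting set. Its authors proved that, with ISTA steps, the distance to the solution set tends to zero, and they asked how $K$ and $J$ govern the speed. We prove that the iterates converge with either inner solver. We then determine the worst-case error after $T$ outer iterations up to an absolute constant, jointly in $T$, $K$, $J$ and the correlation of the dictionary. The bound involves neither the dimension nor the regularization parameter. Finally, we give a variant whose error is of order $L\|x^*\|_2^2/T^2+L\|x^*\|_1^2/(KT)$, where $L$ is the smoothness constant along $K$-sparse directions. In an explicit range of parameters, no method adding $K$ violators per iteration does better.

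## 1 Introduction

Sparse estimates in statistics and signal processing are usually computed through the Lasso [2], or Basis Pursuit denoising [3]:
$$\min_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1, \tag{1}$$
with $\Phi\in\mathbb R^{M\times N}$ and $\lambda>0$. Our lower bounds are instances of (1). Our upper bounds hold for
$$\min_{x\in\mathbb R^N}\ \mathcal F(x)=f(x)+\lambda\|x\|_1, \tag{2}$$
where:

- $f$ is convex and bounded below, with a 1-Lipschitz gradient. For (1), this is the normalization $\|\Phi\|\le1$.
- Each coordinate $x_k$ may be a vector, $|x_k|$ then being its Euclidean norm. Section 2 applies word for word to this Group-Lasso setting.

A step of ISTA or FISTA [4] uses every column of $\Phi$. Active set methods, such as that of Roth and Fischer [5], do most of their work on a few columns. Kowalski et al. [1] replaced the exact subproblem solutions of [5] by finitely many proximal steps. Using the theory of Tseng and Yun [6], they showed that the distance to the set of minimizers tends to zero [1, Theorem 2]. Their theorem gives no rate, and its proof treats ISTA inner steps.

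Later guarantees concern other schemes. Celer [8] is proved to converge when its working sets keep growing. Blitz [7] certifies progress by letting a geometric test decide the size of the working set. Cheng and Wong [9] bound the working sets of a method close to [1], but with exact subproblem solutions. Rates $O(1/T)$ are classical when the subproblems are solved exactly [10] or when a conditional gradient step is inserted [11, 12].

For greedy methods with neither feature, the $O(1/T)$ bounds of [13, 14] involve the $\ell_1$ size of a level set or of the iterates, which can far exceed that of the solution. This dependence cannot always be removed: measured against the solution alone, matching pursuit is polynomially slower [15].

### 1.1 Contributions and organization of the paper

Let $L\le1$ be the smoothness constant of $f$ along $K$-sparse directions. Let $\rho$ be the $K$-support norm of a minimizer $x^*$, so that $\rho^2\asymp\|x^*\|_2^2+\|x^*\|_1^2/K$. Put $h=J$ for ISTA and $h\asymp J^2$ for FISTA. We show that the worst-case error of AS-(F)ISTA after $T$ outer iterations is
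$$\Theta\!\left(L\rho^2\,\frac{1+\log(1+\tau)}{1+\tau}\right),\qquad \tau=T\,\frac{Lh}{1+Lh},$$
with absolute constants. This answers, in the worst case, the first open question of [1]. To our knowledge, no sharp rate in these parameters has been published.

Section 2 proves convergence of the iterates (Theorem 1) and an upper bound for arbitrary schedules of inner iterations (Theorem 2). It then presents the accelerated variant (Theorem 3). Section 3 contains the lower bounds.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and fix a minimizer $x^*$ of (2).

- $x_{\mathcal A}$ is $x$ with the coordinates outside $\mathcal A$ set to zero, and $E_{\mathcal A}$ is the space of vectors supported in $\mathcal A$.
- $\mathcal T_\lambda(c)_k=(1-\lambda/|c_k|)_+\,c_k$ is soft-thresholding.
- The *correlations* at $x$ are the entries of $c=-\nabla f(x)$. An index $k$ is a *violator* if $|c_k|>\lambda$. "The $K$ largest violators" means all of them if there are fewer than $K$.
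- $\|\cdot\|_{(K)}$ is the $K$-support norm [16], whose unit ball is the convex hull of the $K$-sparse unit vectors. We set $\rho=\|x^*\|_{(K)}$.
- $\Delta_t=\mathcal F(x^{(t)})-\mathcal F(x^*)$, $\ \delta_t=\Delta_t-\Delta_{t+1}$ and $D_t=\|x^{(t)}-x^*\|$.

By [16], the dual of $\|\cdot\|_{(K)}$ is the Euclidean norm of the $K$ largest entries, and $\|x\|_{(K)}$ lies between $1$ and $\sqrt2$ times $\max(\|x\|,\|x\|_1/\sqrt K)$. Setting coordinates to zero does not increase it.

Finally, $L\in(0,1]$ is any number such that $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$ for all $x$ and all $K$-sparse $d$. For (1), the best choice is the largest squared operator norm of $K$ columns of $\Phi$. Since $\|\Phi\|\le1$, it is small for large, highly correlated dictionaries. Any $d$ is a convex combination of $K$-sparse vectors of norm at most $\|d\|_{(K)}$, so convexity of $f$ gives
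$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|_{(K)}^2\qquad\text{for all }x,d. \tag{3}$$

## 2 AS-ISTA

### 2.1 The algorithm of Kowalski et al.

> **Algorithm 1: AS-(F)ISTA.** Start from $x^{(0)}=0$. For $t=0,1,\dots$
> 1. Let $S^{(t)}$ be the set of the $K$ largest violators at $x^{(t)}$.
> 2. Choose $\mathcal A^{(t)}\supseteq\operatorname{supp}(x^{(t)})\cup S^{(t)}$.
> 3. Obtain $x^{(t+1)}$ by $J^{(t)}\ge1$ steps of ISTA or FISTA on $E_{\mathcal A^{(t)}}$, started at $x^{(t)}$.

With $K=1$, this covers the active set updates allowed in [1]. We speak of the *plain rule* when equality holds in step 2.

Fix $\mathcal A$, and put $G(x)=\mathcal T_\lambda(x-\nabla f(x))_{\mathcal A}$. By [4, Lemma 2.3],
$$\mathcal F(G(x))+\tfrac12\|G(x)-u\|^2\le\mathcal F(u)+\tfrac12\|x-u\|^2\qquad(x,u\in E_{\mathcal A}). \tag{4}$$
ISTA is $x_j=G(x_{j-1})$. For FISTA, let $a_0=0$ and let $a_j\ge1$ solve $a_j^2-a_j=a_{j-1}^2$, so that $(j+1)/2\le a_j\le j$ for $j\ge1$. Starting from $w_0=x_0$, it reads
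$$x_j=G\big(x_{j-1}+(w_{j-1}-x_{j-1})/a_j\big),\qquad w_j=x_{j-1}+a_j(x_j-x_{j-1}).$$

The *length* of an inner loop of $J$ steps is
$$h=J\quad\text{for ISTA},\qquad h=a_J^{-2}\sum_{j=1}^Ja_j^3\quad\text{for FISTA}.$$
We write $h_t$ for the length of loop $t$. Since $\sum_{j\le J}a_j=a_J^2$ and $a_j^3\ge(a_j^4-a_{j-1}^4)/2$, FISTA has $\max(1,J^2/8)\le h\le a_J^2\le J^2$.

The next lemma lets us treat both solvers at once. It also holds for $\lambda=0$.

**Lemma 1.** *Let an inner loop of length $h$ map $x\in E_{\mathcal A}$ to $x^+$, and put $\delta=\mathcal F(x)-\mathcal F(x^+)$. There is a number $m$ with $0\le m\le\min(4\delta,\ \mathcal F(x)-\inf\mathcal F)$ such that, for all $u\in E_{\mathcal A}$,*
$$\mathcal F(x^+)\le\mathcal F(u)+\frac{\|x-u\|^2}{2h}, \tag{5}$$
$$\|x^+-u\|^2\le\|x-u\|^2+2h\big(\mathcal F(u)-\mathcal F(x)+m\big). \tag{6}$$
*In particular,*
$$\|x^+-x\|^2\le8h\delta. \tag{7}$$

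*Proof.* For ISTA, (4) shows that $\mathcal F(x_j)$ is nonincreasing. Summing (4) gives (5) and (6) with $m=\delta$.

For FISTA, apply (4) at step $j$ with the comparison point $(1-1/a_j)x_{j-1}+u/a_j$. Using convexity, multiplying by $a_j^2$ and telescoping gives the estimate of [4]:
$$a_j^2\big(\mathcal F(x_j)-\mathcal F(u)\big)+\tfrac12\|w_j-u\|^2\le\tfrac12\|x-u\|^2. \tag{8}$$
As $h\le a_J^2$, this proves (5).

Let $x_i$ have the smallest objective value among $x_0,\dots,x_J$, and set $m=\mathcal F(x)-\mathcal F(x_i)$. The identity $a_jw_j=a_j^2x_j-a_{j-1}^2x_{j-1}$ shows that $x_j$ is the average of $w_1,\dots,w_j$ with weights $a_1/a_j^2,\dots,a_j/a_j^2$. Averaging (8) with the weights of $x_J$ proves (6).

With $u=x$, (8) gives $\|w_j-x\|^2\le2a_J^2m$ for all $j$, hence $\|x_i-x\|^2\le2a_J^2m$. With $j=J$ and $u=(x+x_i)/2$, it then gives $\mathcal F(x^+)\le\mathcal F(x)-m/2+m/4$. So $m\le4\delta$. Finally, (7) follows from (6) with $u=x$. ∎

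### 2.2 Convergence and rate

Let $c=-\nabla f(x)$ and $v=\mathcal T_\lambda(c)_S$ with $|S|\le K$. We have $\langle c,v\rangle-\lambda\|v\|_1=\|v\|^2$ and $|c_k-\mathcal T_\lambda(c)_k|\le\lambda$. Hence, for all $s\ge0$ and all $r$,
$$\mathcal F(x+sv)\le\mathcal F(x)-\big(s-\tfrac L2s^2\big)\|v\|^2,\qquad \langle c,r\rangle-\lambda\|r\|_1\le\langle\mathcal T_\lambda(c),r\rangle. \tag{9}$$
Optimality gives $-\langle\nabla f(x^*),x^*\rangle=\lambda\|x^*\|_1$, so (3) at $x^*$ with $d=-x^*$ yields $\Delta_0\le L\rho^2/2$. By Lemma 1, $\Delta_t$ is nonincreasing.

We cannot use $x^*$ in (6), because it need not lie in $E_{\mathcal A}$. We use instead a short move towards its restriction to $\mathcal A$.

**Lemma 2.** *Every iteration of Algorithm 1 satisfies*
$$\Delta_t+\frac{D_{t+1}^2-D_t^2}{2h_t}\le8\rho\sqrt{(L+1/h_t)\,\delta_t}. \tag{10}$$

*Proof.* We drop the index $t$ and put $v=\mathcal T_\lambda(c)_S$. Applying (5) and (9) with $u=x+v/(L+1/h)$ gives
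$$\|v\|^2\le2(L+1/h)\delta.$$

Let $r=x^*-x^*_{\mathcal A}$, so that $\|r\|_{(K)}\le\rho$. For $0<\theta\le1/2$, set
$$u=(1-\theta)x+\theta x^*_{\mathcal A}=\theta x^*+(1-\theta)\Big(x-\frac{\theta}{1-\theta}r\Big)\in E_{\mathcal A}.$$
Convexity and (3) give
$$f(u)\le\theta f(x^*)+(1-\theta)f(x)+\theta\langle c,r\rangle+\theta^2L\rho^2,$$
$$\|u\|_1\le\theta\|x^*\|_1+(1-\theta)\|x\|_1-\theta\|r\|_1.$$
The dual norm of $\mathcal T_\lambda(c)$ is $\|v\|$. By (9), we obtain
$$\mathcal F(u)\le\mathcal F(x)-\theta\Delta+\theta\rho\|v\|+\theta^2L\rho^2.$$

The vector $d=x^+-x$ lies in $E_{\mathcal A}$, so
$$\|x^+-u\|^2-\|x-u\|^2=\|d\|^2-2\theta\langle d,x^*-x\rangle\ge\theta\,(D_{t+1}^2-D_t^2).$$
Inserting the last two inequalities in (6) and dividing by $2h\theta$ yields
$$\Delta+\frac{D_{t+1}^2-D_t^2}{2h}\le\rho\|v\|+\theta L\rho^2+\frac{4\delta}{\theta}.$$
If $\delta=0$, let $\theta\to0$. Otherwise take $\theta=\sqrt{\delta/(2L\rho^2)}$, which is at most $1/2$ because $\delta\le\Delta_0$. The right side is then at most $\frac{11}{2}\rho\sqrt{2(L+1/h)\delta}$, and $11/\sqrt2<8$. ∎

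**Theorem 1.** *For any choice of the active sets, of the numbers $J^{(t)}$ and of the inner solvers, the sequence generated by Algorithm 1 converges to a minimizer of $\mathcal F$.*

*Proof.* By (7), $D_t^2-D_{t+1}^2\le2D_t\sqrt{8h_t\delta_t}$. Together with (10) and the Cauchy–Schwarz inequality, this gives
$$\Delta_t^2\le72\Big(L\rho^2+\frac{\rho^2+D_t^2}{h_t}\Big)\delta_t. \tag{11}$$
The iterates stay in a compact level set, $h_t\ge1$ and $\delta_t\to0$. Hence $\Delta_t\to0$, and there is a cluster point $x^\infty$ that minimizes $\mathcal F$.

Let $\eta>0$ be smaller than every nonzero $|x^\infty_k|$. If $\|x^{(t)}-x^\infty\|\le\eta$, then $\operatorname{supp}(x^\infty)\subseteq\operatorname{supp}(x^{(t)})\subseteq\mathcal A^{(t)}$. So (6) applies with $u=x^\infty$. As $m\le\Delta_t$, it gives $\|x^{(t+1)}-x^\infty\|\le\|x^{(t)}-x^\infty\|$. The distance to $x^\infty$ is therefore eventually nonincreasing, and it tends to zero. ∎

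**Remark 1.** In [1], the very first active set may omit the largest violator. Theorem 1 is unaffected, since Lemma 2 still holds for $t\ge1$.

**Theorem 2.** *Let $H_0\ge0$ and $H_{t+1}=H_t+h_t$. For every $T\ge1$, Algorithm 1 satisfies*
$$\Delta_T\le\frac{\rho^2}{H_T}\left(\frac{1+LH_0}{2}+16\sum_{t<T}\frac{h_t(1+Lh_t)}{H_{t+1}}\right). \tag{12}$$

*(i) If $h_t=h$ for all $t$, and $\tau=TLh/(1+Lh)$, then*
$$\Delta_T\le L\rho^2\,\frac{1+16\log(1+\tau)}{1+\tau}. \tag{13}$$

*(ii) Let $0<\alpha\le1$. Take $J^{(t)}=\lceil(t+1)^\alpha/L\rceil$ for ISTA, or $J^{(t)}=\lceil\sqrt{(t+1)^\alpha/L}\,\rceil$ for FISTA. Then $\Delta_T\le CL\rho^2/(\alpha T)$ with an absolute constant $C$.*

*Proof.* Multiply (10) by $h_t$ and use the arithmetic-geometric mean inequality:
$$h_t\Delta_t+\tfrac12(D_{t+1}^2-D_t^2)\le H_{t+1}\delta_t+16\rho^2\,\frac{h_t(1+Lh_t)}{H_{t+1}}.$$
We have $H_{t+1}\Delta_{t+1}-H_t\Delta_t=h_t\Delta_t-H_{t+1}\delta_t$. So $H_t\Delta_t+D_t^2/2$ increases by at most the last term above. Its initial value is at most $(1+LH_0)\rho^2/2$, which proves (12).

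For (i), take $H_0=h+1/L$. Then $LH_0=1+Lh$, $\ H_T=H_0(1+\tau)$ and $\sum_{t<T}h/H_{t+1}\le\log(1+\tau)$.

For (ii), take $H_0=0$. Both schedules satisfy $(t+1)^\alpha/8\le Lh_t\le4(t+1)^\alpha$, so $LH_t\ge t^{1+\alpha}/16$. The sum in (12) is at most $320\sum_{t<T}(t+1)^{\alpha-1}\le320\,T^\alpha/\alpha$. ∎

**Remark 2 (choice of the parameters).** Theorem 4 below shows that (13) is sharp, which has three consequences.

- *Inner iterations.* The benefit of a fixed $J$ saturates at $J\asymp1/L$ for ISTA and at $J\asymp1/\sqrt L$ for FISTA. Correlated dictionaries thus call for longer inner loops.
- *Added coordinates.* After saturation, the rate is governed by $L\rho^2$. The choice $K=\lceil\|x^*\|_1^2/\|x^*\|^2\rceil$ minimizes this product within a factor 8. Indeed, the best constant $L_K$ is nondecreasing in $K$, and (3) gives $L_K\le\lceil K/K'\rceil L_{K'}$ for $K'\le K$.
- *Schedules.* With exact subproblem solutions, the argument of [10] gives $\Delta_t\le\rho\|v\|$ and $\delta_t\ge\|v\|^2/(2L)$, hence $\Delta_T\le2L\rho^2/T$. No fixed $J$ attains this order, however large, whereas the slowly growing schedules of (ii) do.

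### 2.3 Accelerated AS-FISTA algorithm

The bounds above decay no faster than $L\|x^*\|^2/T$, whatever $K$. To improve on this, we keep the active sets nested and add momentum across outer iterations.

The momentum follows the accelerated proximal scheme of Monteiro and Svaiter [17]. Greedy steps are combined with momentum in [18], and an accelerated Frank–Wolfe method exploiting sparsity is given in [19]. The point here is that one greedy step pays for all the coordinates outside the active set, and that each coordinate of $x^*$ is charged in Euclidean norm only once.

Let $\partial\mathcal F_{\mathcal A}(x)\subseteq E_{\mathcal A}$ denote the subdifferential of the restriction of $\mathcal F$ to $E_{\mathcal A}$.

> **Algorithm 2: accelerated AS-FISTA.** Start from $x^{(0)}=w^{(0)}=0$ and $\mathcal A^{(0)}=\emptyset$. For $t=0,1,\dots$
> 1. Put $\bar x=x^{(t)}+(w^{(t)}-x^{(t)})/a_{t+1}$.
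> 2. Inner loop: find $\tilde x\in E_{\mathcal A^{(t)}}$ and $g\in\partial\mathcal F_{\mathcal A^{(t)}}(\tilde x)$ with $\|g+L(\tilde x-\bar x)\|\le L\|\tilde x-\bar x\|$.
> 3. Compute $c=-\nabla f(\tilde x)$. Let $S^{(t)}$ be the set of the $K$ largest violators outside $\mathcal A^{(t)}$, and let $v=\mathcal T_\lambda(c)_{S^{(t)}}$.
> 4. Set $\mathcal A^{(t+1)}=\mathcal A^{(t)}\cup S^{(t)}$, $\ x^{(t+1)}=\tilde x+v/L$ and $w^{(t+1)}=w^{(t)}-a_{t+1}g/L$.

For the inner loop we use a result of Lee, Park and Ryu [20]. Let $\Psi$ be the sum of a convex function with $\beta$-Lipschitz gradient and a closed proper convex function, and let $\hat u$ minimize $\Psi$. Starting from $u_0$, FISTA followed by their FISTA-G produces, in $O(J)$ proximal gradient steps, a point where $\Psi$ has a subgradient of norm $O(\beta\|u_0-\hat u\|/J^2)$. The constants are absolute.

**Theorem 3.** *Step 2 of Algorithm 2 can be carried out with $O(1/\sqrt L)$ proximal gradient steps on the active set. After $T$ outer iterations, $|\mathcal A^{(T)}|\le KT$ and*
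$$\Delta_T\le\frac{6L\|x^*\|^2}{T^2}+\frac{4L\|x^*\|_1^2}{KT}. \tag{14}$$

*Proof.* Apply the quoted result on $E_{\mathcal A^{(t)}}$ to $\Psi=\mathcal F+\frac L2\|\cdot-\bar x\|^2$, with $\beta=2$ and $u_0=\bar x$. After $O(1/\sqrt L)$ steps, we have a point $\tilde x$ whose least-norm subgradient $g'$ satisfies $\|g'\|\le\frac L2\|\bar x-\hat u\|$. Strong convexity gives $\|\tilde x-\hat u\|\le\|g'\|/L$, hence
$$\|\tilde x-\bar x\|\ge\tfrac12\|\bar x-\hat u\|\ge\|g'\|/L.$$
So $g=g'-L(\tilde x-\bar x)$ meets the requirement of step 2. Squaring that requirement gives
$$\langle g,\tilde x-\bar x\rangle\le-\|g\|^2/(2L).$$

Let $r=x^*-x^*_{\mathcal A^{(t)}}$. Outside $\mathcal A^{(t+1)}$, the entries of $\mathcal T_\lambda(c)$ have size at most $\|v\|/\sqrt K$. By (9),
$$\langle c,r\rangle-\lambda\|r\|_1\le b_t\|v\|,\qquad\text{where } b_t=\|x^*_{S^{(t)}}\|+\|x^*\|_1/\sqrt K.$$
By induction, $x^{(t)}$ and $w^{(t)}$ lie in $E_{\mathcal A^{(t)}}$. The subgradient inequalities for $f$ and for the $\ell_1$ norm on $\mathcal A^{(t)}$ therefore give
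$$\mathcal F(\tilde x)\le\mathcal F(x^{(t)})+\langle g,\tilde x-x^{(t)}\rangle,\qquad \mathcal F(\tilde x)\le\mathcal F(x^*)+\langle g,\tilde x-x^*\rangle+b_t\|v\|.$$
Write $a=a_{t+1}$, and add these with weights $a^2-a=a_t^2$ and $a$:
$$\begin{aligned}a^2\big(\mathcal F(\tilde x)-\mathcal F(x^*)\big)&\le a_t^2\Delta_t+a^2\langle g,\tilde x-\bar x\rangle+a\langle g,w^{(t)}-x^*\rangle+ab_t\|v\|\\&\le a_t^2\Delta_t+\tfrac L2\|w^{(t)}-x^*\|^2-\tfrac L2\|w^{(t+1)}-x^*\|^2+ab_t\|v\|.\end{aligned}$$
By (9), $\mathcal F(x^{(t+1)})\le\mathcal F(\tilde x)-\|v\|^2/(2L)$. So $a_t^2\Delta_t+\frac L2\|w^{(t)}-x^*\|^2$ increases by at most
$$ab_t\|v\|-\frac{a^2\|v\|^2}{2L}\le\frac{Lb_t^2}{2}\le L\|x^*_{S^{(t)}}\|^2+\frac{L\|x^*\|_1^2}{K}.$$
The sets $S^{(t)}$ are disjoint, hence $a_T^2\Delta_T\le\frac32L\|x^*\|^2+TL\|x^*\|_1^2/K$. We conclude with $a_T\ge T/2$. ∎

**Remark 3.** If $K\ge T\|x^*\|_1^2/\|x^*\|^2$, then (14) is at most $10L\|x^*\|^2/T^2$. Up to a constant, this is the guarantee of FISTA [4] after $n=T/\sqrt L$ steps. Algorithm 2 also takes $O(n)$ steps, but it computes only $\sqrt L\,n$ full gradients.

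## 3 Worst-case instances

### 3.1 A lower bound for AS-(F)ISTA

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Fix $K\ge2$, $J\ge1$, $T\ge1$, $L\in(0,1]$ and an inner solver, and let $\tau$ be as in Theorem 2. There is a problem (1), with $\lambda>0$, $\|\Phi\|^2\le L$ and a minimizer $x^*\ne0$, on which Algorithm 1 with the plain rule and $J^{(t)}=J$ satisfies*
$$\Delta_T\ge c_0L\rho^2\,\frac{1+\log(1+\tau)}{1+\tau}.$$

A run with $K=2$ is also a legitimate run with $K=1$, and $\|x^*\|_{(1)}\le\sqrt2\|x^*\|_{(2)}$. So (13) is sharp for $K=1$ as well. Rescaling $(y,\lambda)$ gives any value of $\rho$. One can also enforce $\|\Phi\|=1$, with the same $L$, by appending $R\ge K/L$ copies of a column of norm $R^{-1/2}$ orthogonal to all the data.

The solution will be carried by $K$ *target* columns. The algorithm first fits the data with *decoy* columns at $n\asymp\log\tau$ scales, and it then needs a long time to undo this fit.

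*Proof.* **Step 1: the scalar iteration.** For $\lambda=0$ and $f(\xi)=\sigma\xi^2/2$ with $0<\sigma\le1$, an inner loop maps $\xi$ to $P(\sigma)\xi$, where $P$ is a polynomial with $P(0)=1$. Minimizing (5) over $u$ gives $P^2\le1/(1+h\sigma)$, and (7) gives $(1-P)^2\le4h\sigma(1-P^2)$. Thus
$$|P(\sigma)|\le(1+h\sigma)^{-1/2},\qquad P(\sigma)\ge1-8h\sigma. \tag{15}$$

**Step 2: the instance.** Let $n\ge2$ be the smallest integer with $(n-1)64^n>1200\tau$. Put
$$\varepsilon=8^{-n},\qquad\rho=2^{14}/\sqrt L,\qquad p=K^{-1/2}(1,\dots,1)^\top\in\mathbb R^K.$$
Let $\mu\in[\mu_0/2,\mu_0]$, where $\mu_0=\min(L,1/h)$, and put $\sigma_k=\mu\,64^{-k}$. The vectors $e_0,\dots,e_n$ and $g_1,g_2,\dots$ below are orthonormal. Columns come in blocks of $K$, and the decoy blocks depend on the regime.

*Case I: $Lh\le2^{21}$.* Put $q=p$. The decoy blocks are $\sqrt{\sigma_k}\,e_kq^\top$ for $k=1,\dots,n$. There are no vectors $g_b$.

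*Case II: $Lh>2^{21}$.* Take a unit vector $q\perp p$ with $\|q\|_\infty\le\sqrt{2/K}$, for instance with $\lfloor K/2\rfloor$ equal entries of each sign. The decoy blocks $b=1,\dots,B$ form $n$ consecutive phases, and phase $k$ has $4\cdot64^k$ blocks.

- The first block of phase $k$ is $\sqrt{L/2}\,g_bp^\top+\sqrt{\sigma_k}\,e_kq^\top$. It has weight $\omega_b=4\cdot64^{-k}$.
- The other blocks of phase $k$ are $\sqrt{L/2}\,g_bp^\top$. Their weights $\omega_b$ decrease strictly within $[64^{-k},2\cdot64^{-k}]$.

In both cases, put
$$y_0=\varepsilon e_0+\sum_{k=1}^n8^{-k}e_k+\sum_b\omega_bg_b,\qquad y=y_0+\frac{\lambda\rho\sqrt K}{\varepsilon}\,e_0,$$
and append the target block $y_0p^\top/\rho$. The decoy part has orthogonal rows of squared norm at most $L/2$, and $\|y_0\|^2\le2$. Hence $\|\Phi\|^2\le L$.

Let $x^*$ equal $\rho p$ on the target block and zero elsewhere. Its correlations are $\lambda$ on the target and zero elsewhere. So $x^*$ is a minimizer, $\|x^*\|_{(K)}=\rho$, and
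$$\mathcal F(x)-\mathcal F(x^*)\ge\tfrac12\|\Phi(x-x^*)\|^2=\tfrac12\|y_0-\Phi x\|^2. \tag{16}$$

**Step 3: the run for $\lambda=0$.** The decoy blocks have orthogonal ranges, so they evolve independently while the target is inactive. Call the *age* of a block the number of inner loops it has undergone. As long as blocks enter whole and no coordinate is dropped, the residual is
$$z=\varepsilon e_0+\sum_k8^{-k}r_ke_k+\sum_b\omega_bs_bg_b,\qquad r_k=P(\sigma_k)^i,\quad s_b=P(L/2)^i,$$
where $i$ is in each case the age of the block concerned.

The coefficient vector of a block is $(1-r_k)q/\sqrt\mu$, or $\omega_b(1-s_b)\sqrt{2/L}\,p$, or the sum of the two. At positive ages, no entry vanishes in the first two situations. In the third, each entry is a polynomial in $\sqrt\mu$ with nonzero constant term. Choosing $\mu$ outside a countable set thus ensures that no coordinate is dropped. Since $P$ is nonconstant, it also ensures that $P(\sigma_k)^i\ne64^{-j}$ for all $k$ and all $i,j\ge1$.

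Put $\gamma_k=64^{-k}|r_k|$. We show that the run reaches an iterate $x^{(T_0)}$, without having selected a target column, at which
$$\|z\|^2\le5\varepsilon^2\qquad\text{and}\qquad|r_k|\le\tfrac12\ \text{ for }k<n. \tag{17}$$

*Case I.* Since $h\sigma_k\le1/64$, (15) gives
$$0<P(\sigma_k)\le1-h\sigma_k/4\le P(\sigma_{k+1})^2.$$
The columns of block $k$ have correlation $\sqrt{\mu/K}\,\gamma_k$. By the choice of $\mu$, a block of age zero never ties with another decoy block. So the decoy blocks enter whole and in order, each when its $\gamma_k=64^{-k}$ is the largest.

Consider an iterate at which exactly the blocks $1,\dots,j$ have positive age, with $j<n$, and let $k\le j-2$. When block $k+1$ entered, we had $\gamma_k\le64^{-k-1}$. So now
$$\gamma_k\le64^{-k-1}r_{k+1}^2=\gamma_{k+1}r_{k+1}.$$
Block $k+2$ has also entered, so $r_{k+1}\le1/64$. The sums over $k\le j-1$ and over $k>j$ are therefore dominated by geometric series of ratio $1/64$. Since $\varepsilon^2=\gamma_n$,
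$$\langle y_0,z\rangle=\varepsilon^2+\sum_k\gamma_k<5\max_k\gamma_k.$$
The target columns have correlation $\langle y_0,z\rangle/(\rho\sqrt K)$, and $\rho\sqrt\mu\ge8$. They are thus strictly dominated by the best decoy block, and are not selected.

The $\gamma_k$ of active blocks tend to zero, so block $n$ is first selected at some iterate $x^{(T_0)}$. There $\max_k\gamma_k=\varepsilon^2$. Since $\|z\|^2\le\varepsilon^2+\sum_k\gamma_k$, (17) follows.

*Case II.* We prove by induction that $S^{(t)}$ is block $t+1$ for every $t<B$. Assume this before time $t\le B$. Let $j$ be the phase of block $t+1$, with $j=n+1$ if $t=B$.

For $k<j$, the first block of phase $k$ has age at least $4\cdot64^{j-1}$, and $h\sigma_k\ge64^{-k}/2$. By (15) and Bernoulli's inequality, $|r_k|\le2^{-64^{j-1-k}}$. Hence
$$\sum_k\gamma_k\le64^{1-j}\Big(\sum_{i\ge0}64^i\,2^{-64^i}+\frac1{63}\Big)\le64^{1-j}. \tag{18}$$
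A block of age $i\ge1$ lies in a phase of index at least $j-i$, and $|P(L/2)|\le2^{-10}$. For such a block,
$$\omega_b|s_b|\le4\cdot16^{-i}\,64^{-j}. \tag{19}$$

Let $t<B$, and measure absolute correlations in units of $\sqrt{L/(2K)}\,64^{-j}$. The component along $g_b$ contributes $64^j\omega_b|s_b|$. By (18), a component along $e_k$ contributes at most $128\sqrt{\mu/L}<1/8$. The columns therefore compare as follows.

- Blocks of positive age, and blocks of later phases, have correlations below $1/2$.
- The blocks of age zero satisfy $\sum\omega_b^2\le66\cdot64^{-j}$. With (18) and (19), this gives $|\langle y_0,z\rangle|\le132\cdot64^{-j}$. The target correlations are at most $132\sqrt2\cdot2^{-14}<1/2$.
- If block $t+1$ opens its phase, its correlations exceed 3, while those of the rest of the phase are at most 2. Otherwise they are at least 1 and strictly larger than those of the remaining blocks of the phase.

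This completes the induction. At $T_0=B$, all the $|r_k|$ are at most $1/2$, and (18) and (19) with $j=n+1$ give (17).

**Step 4: passing to $\lambda>0$.** Before time $T_0$, each active set was determined by strict inequalities, and every active coordinate was nonzero at the end of each inner loop. On a fixed active set, an inner loop is continuous in its starting point, in $y$ and in $\lambda$. For small $\lambda>0$ the same active sets therefore occur, and $x^{(T_0)}$ is as close as we wish to its value for $\lambda=0$.

Let $\beta_k(x)$ be $\sqrt\mu$ times the inner product of $q$ with the coefficients of the decoy block containing $e_k$. For $\lambda=0$, we have $\beta_k(x^{(T_0)})=1-r_k$. By (17), we can fix $\lambda>0$ such that
$$\Delta_{T_0}\le3\varepsilon^2\qquad\text{and}\qquad\beta_k(x^{(T_0)})\ge2/5\ \text{ for }k<n.$$

**Step 5: the slow return.** Suppose that $\Delta_T\le\varepsilon^2/200$. By monotonicity and (16), the point $x=x^{(T_0+T)}$ satisfies $\|y_0-\Phi x\|\le\varepsilon/10$. Let $\theta y_0$ be the contribution of the target block to $\Phi x$. The components of $y_0-\Phi x$ along $e_0$ and $e_k$ are
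$$\varepsilon(1-\theta)\qquad\text{and}\qquad8^{-k}\big(1-\theta-\beta_k(x)\big).$$
Hence $|\beta_k(x)|\le1/5$ for all $k$. By (7) and the Cauchy–Schwarz inequality,
$$\frac{n-1}{25\mu}\le\|x^{(T_0+T)}-x^{(T_0)}\|^2\le8hT\Delta_{T_0}\le24hT\varepsilon^2.$$
This gives $(n-1)64^n\le600\,T\min(1,Lh)\le1200\tau$, which contradicts the choice of $n$.

So $\Delta_T>64^{-n}/200$, while $L\rho^2=2^{28}$. If $n=2$, this suffices, because $1+\log(1+\tau)\le1+\tau$. If $n\ge3$, the definition of $n$ gives
$$64^{-n}\ge\frac{n-2}{76800\,\tau}\qquad\text{and}\qquad1+\log(1+\tau)\le1+5n\le16(n-2),$$
and the theorem follows. ∎

### 3.2 A lower bound for active set methods in general

Call a method *$K$-incremental* if it starts from the empty active set and, at each outer iteration, adds at most $K$ violators of one point supported in the current set. It may do any amount of work on the active set, in which its output must be supported. The next proposition adapts two classical examples, found in [21] and [22] respectively.

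**Proposition 1.** *Let $R_1\ge R_2>0$ satisfy $\min(T,K/T)\le R_1^2/R_2^2\le KT$. There is a problem (1) with $\|\Phi\|^2\le L$, $\|x^*\|\le R_2$ and $\|x^*\|_1\le R_1$ on which every $K$-incremental method has*
$$\Delta_T\ge\frac{L}{256}\Big(\frac{R_2^2}{T^2}+\frac{R_1^2}{KT}\Big).$$

*Proof.* For an invertible $\Phi$ and a vector $x^*$ with positive entries, set $y=\Phi x^*+\lambda\Phi^{-\top}\mathbf 1$. The correlations at $x$ are then $\Phi^\top\Phi(x^*-x)+\lambda\mathbf 1$. So $x^*$ is optimal, and the error at $x$ is at least $\frac12\|\Phi(x-x^*)\|^2$.

If $R_1^2/R_2^2\ge K/T$, the second term of the bound is the larger. Take $N=2KT$, $\Phi=\sqrt L\,I$ and $x^*=(R_1/N)\mathbf 1$. The output misses at least $KT$ coordinates, so $\Delta_T\ge LR_1^2/(8KT)$.

Otherwise the first term is the larger, and $R_1^2\ge TR_2^2$. Take $N=2T$ and
$$(\Phi x)_k=\tfrac{\sqrt L}{2}(x_k-x_{k+1})\ \text{ with }x_{N+1}=0,\qquad x^*_k=\eta(N+1-k),\qquad\eta^2=\frac{R_2^2}{2N^3}.$$
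Then $\|x^*\|^2\le R_2^2/2$ and $\|x^*\|_1^2\le TR_2^2$. The matrix $\Phi^\top\Phi$ is tridiagonal, and $\Phi^\top\Phi x^*$ is supported on the first coordinate. A point supported in $\{1,\dots,j\}$ thus has no violator beyond $j+1$. The output is therefore supported in $\{1,\dots,T\}$, and $\Delta_T\ge TL\eta^2/8=LR_2^2/(128T^2)$. ∎

In this range, Algorithm 2 is thus optimal among $K$-incremental methods, up to an absolute constant. The first example has $\rho^2\le2R_1^2/K$, so the order $L\rho^2/T$ in Theorem 2(ii) is also optimal for such methods when only $\rho$ is prescribed.

## 4 Conclusion

We have strengthened the convergence theorem of [1] into convergence of the iterates together with a worst-case rate that is sharp in all the parameters, for both ISTA and FISTA inner loops. We have also shown that an active set method can retain the accelerated rate of FISTA while computing only a fraction of its full gradients. These results are theoretical, and we report no experiments. Two questions remain.

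1. Algorithm 2 never removes a coordinate, and it uses an upper bound $L$ on the sparse smoothness constant. We do not know whether (14) can be kept when zero coordinates are discarded as in [1].
2. The instances of Theorem 4 use a small $\lambda$. The sharp rate when $\lambda$ is a prescribed fraction of $\|\Phi^\top y\|_\infty$ is not determined here.

## References

[1] M. Kowalski, P. Weiss, A. Gramfort, and S. Anthoine. Accelerating ISTA with an active set strategy. *OPT 2011 workshop*, hal-00696992, 2011.

[2] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Royal Statist. Soc. B*, 58(1), 1996.

[3] S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20, 1998.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009.

[5] V. Roth and B. Fischer. The group-lasso for generalized linear models: uniqueness of solutions and efficient algorithms. *ICML*, 2008.

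[6] P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117, 2009.

[7] T. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

[8] M. Massias, A. Gramfort, and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. *ICML*, 2018.

[9] S.-W. Cheng and M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.

[10] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20(6), 2010.

[11] Y. Yu, X. Zhang, and D. Schuurmans. Generalized conditional gradient for sparse estimation. *JMLR*, 18, 2017.

[12] A. Jarret, J. Fageot, and M. Simeoni. A fast and scalable polyatomic Frank–Wolfe algorithm for the LASSO. *IEEE Signal Process. Lett.*, 29, 2022.

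[13] S. P. Karimireddy, A. Koloskova, S. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. *AISTATS*, 2019.

[14] F. Locatello, R. Khanna, M. Tschannen, and M. Jaggi. A unified optimization view on generalized matching pursuit and Frank–Wolfe. *AISTATS*, 2017.

[15] J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[16] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

[17] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2), 2013.

[18] H. Lu, R. Freund, and V. Mirrokni. Accelerating greedy coordinate descent methods. *ICML*, 2018.

[19] D. Garber. Accelerated Frank–Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821, 2025.

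[20] J. Lee, C. Park, and E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[21] M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

[22] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
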